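\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumerate}
\newcommand{\mc}{\mathcal}
\newcommand{\ul}{\underline}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}
\title{A Short Proof of Cooperative Mixed Noisy Network Coding for Discrete Unicast Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a memoryless unicast network with finite alphabets, in which some relays use decode-and-forward (DF), the others use compress-and-forward (CF), and every decoder may exploit the CF relays. A short, self-contained proof is given of the Cooperative Mixed Noisy Network Coding theorem of Behboodi and Piantanida for such networks. Each CF relay picks its description and its next input in a single race of exponential clocks, which makes every block exactly i.i.d. One list-size estimate and the entropy chain rule then bound the information reaching any decoder, and ordinary DF coding completes the proof. No description is ever decoded, and no compression rate, Markov lemma or termination phase is needed. The same code proves the Selective Coding Strategy bound for composite networks with finite alphabets.
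\end{abstract}

\section{Introduction}
Cooperation in relay networks rests on two strategies of Cover and El Gamal \cite{CEG}, decode-and-forward (DF) and compress-and-forward (CF). The first was developed for many relays by Kramer \textit{et al.} \cite{KGG}. The second led to quantize-map-and-forward \cite{ADT} and to Noisy Network Coding (NNC) \cite{YA,LKEC}. Behboodi and Piantanida \cite{BP} combined them in their Cooperative Mixed NNC theorem, where both the destination and the DF relays draw on the descriptions sent by the CF relays. From it they obtained the Selective Coding Strategy (SCS) for composite networks, in which the relays choose between DF and CF after measuring the channel.

The argument of \cite{BP}, developed further in \cite{BP2}, uses offset coding, a two-block decoder at the DF relays, and extra blocks to deliver the last compression indices. The destination uses a different, backward decoder, and each decoder imposes side conditions under which the indices can be recovered. Wu and Xie \cite{WX} proved a stronger, multi-level rate by nesting CF blocks inside DF blocks. They decode either backward, with termination blocks and decodable sets of relays, or jointly over many blocks as in \cite{LKEC}. For related mixed strategies, Hou and Kramer \cite{HK} flood the last indices through the network, whereas Lee and Chung \cite{LC} unfold the network, apply a general coding theorem and eliminate the auxiliary rates. All these proofs quantize with covering codebooks. They must therefore show that separately chosen descriptions are jointly typical, and track the compression indices through the error events.

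In this paper, we prove both theorems of \cite{BP}, for finite alphabets, without compression indices. The CF relays are made part of the channel, so that only a DF problem remains. What must be shown is then a lower bound on a mutual information. This is easier than a bound on an error probability, because the chain rule supplies the true variables of the next block even when they could not have been decoded. The bound reduces to counting a list in one block, and the same count serves every decoder. The rates are not new, and the simplicity is paid for with a longer delay.

Several ingredients are borrowed. Nested blocks are used as in \cite{WX}, and treating the relays as an inner code goes back to \cite{ADT}. Sorting wrong candidates by a cut is the usual step in NNC \cite{YA,LKEC}. The exponential race is the functional representation of Li and El Gamal \cite{LEG}, and conditioning on its winner is the idea behind the Poisson matching lemma \cite{LA}. Liu and Li \cite{LL} applied these tools to acyclic networks, including one-shot relay channels. Salek and Smith \cite{SS} bound the information through an induced broadcast channel by revealing a terminal variable and working backward, which is similar to \eqref{chain} below. Our contribution is the combination in Lemma~\ref{lem:frame}.

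The model is given in Section II and the theorems in Section III. Sections IV and V contain their proofs.

\section{Problem Definition}
The network has a source with input $X$, a destination with output $Y_1$, and relays $k\in\mc{N}=\{1,\dots,N\}$ with inputs $X_k$ and outputs $Z_k$. It is memoryless with law $P_{Y_1Z_{\mc{N}}|XX_{\mc{N}}}$, where $X_{\mc{S}}=(X_j)_{j\in\mc{S}}$. All alphabets, including auxiliary ones, are finite, as is implicit in the typicality arguments of \cite{BP} and explicit in \cite{BP2}. Logarithms are to base two.

In the composite network the law depends measurably on an index $\theta=(\theta_r,\theta_d)$, drawn once from a standard Borel space. The law of $Z_{\mc{N}}$ given the inputs depends only on $\theta_r$. The relays know $\theta_r$, the destination knows $\theta$, and the source knows neither.

\begin{definition}[code and achievability]
A code of length $\ell$ for a uniform message with $M_\ell$ values consists of an encoder, strictly causal relay functions and a decoder. A sequence of codes has rate $r$ if $\liminf_\ell \ell^{-1}\log M_\ell\geq r$. For a fixed network, $r$ is achievable if some such sequence has vanishing error probability. For a composite network, $\bar\epsilon(r)$ is the infimum, over such sequences, of the limit superior of the error probability averaged over $\theta$.
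\end{definition}

To attain error level $\epsilon$ at rate $r>0$, it suffices to find, for all $0<r'<r$ and $\eta>0$, an integer $s$ and codes of length $ms$, for all large $m$, with rate at least $r'$ and error at most $\epsilon+\eta$. Indeed, other lengths are reached by appending fewer than $s$ idle symbols, and one then takes a diagonal sequence with $r'\uparrow r$ and $\eta\downarrow0$.

\section{Composite Multiple Relay Networks}
We begin with a fixed network. Let the relays in $\mc{V}\subseteq\mc{N}$ use CF and those in $\mc{V}^c=\mc{N}-\mc{V}$ use DF. Let $U$ be a tuple of variables that includes $X_{\mc{V}^c}$, and consider laws
\begin{equation}
P=P_QP_{UX|Q}P_{Y_1Z_{\mc{N}}|XX_{\mc{N}}}\prod_{j\in\mc{V}}P_{X_j|Q}P_{\hat Z_j|X_jZ_jQ}.
\label{law}
\end{equation}
For $\mc{S}\subseteq\mc{T}\subseteq\mc{V}$ and $k\in\mc{V}^c$, write $\mc{S}^c=\mc{T}-\mc{S}$ and
\begin{align*}
R_{\mc{T}}(\mc{S})={}&I(XX_{\mc{V}^c}X_{\mc{S}};\hat Z_{\mc{S}^c}Y_1|X_{\mc{S}^c}Q)\\
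&-I(Z_{\mc{S}};\hat Z_{\mc{S}}|XX_{\mc{V}^c}X_{\mc{T}}\hat Z_{\mc{S}^c}Y_1Q),\\
R^{(k)}_{\mc{T}}(\mc{S})={}&I(X;\hat Z_{\mc{T}}Z_k|UX_{\mc{T}}Q)+I(X_{\mc{S}};Z_k|UX_{\mc{S}^c}Q)\\
&-I(Z_{\mc{S}};\hat Z_{\mc{S}}|UX_{\mc{T}}\hat Z_{\mc{S}^c}Z_kQ).
\end{align*}
With $\min\emptyset=+\infty$, put
\begin{align}
R^*=\min\Big\{&\max_{\mc{T}\subseteq\mc{V}}\min_{\mc{S}\subseteq\mc{T}}R_{\mc{T}}(\mc{S}),\nonumber\\
&\min_{k\in\mc{V}^c}\max_{\mc{T}\subseteq\mc{V}}\min_{\mc{S}\subseteq\mc{T}}R^{(k)}_{\mc{T}}(\mc{S})\Big\}.
\label{rate}
\end{align}

\begin{theorem}[Cooperative Mixed NNC \cite{BP}]\label{thm:1}
For a memoryless network with finite alphabets, every $\mc{V}\subseteq\mc{N}$ and every law \eqref{law} with $U=X_{\mc{V}^c}$, all rates $R\leq R^*$ are achievable.
\end{theorem}

In \cite{BP} the maxima in \eqref{rate} run only over families $\Upsilon(\mc{V})$ and $\Upsilon_k(\mc{V})$ of subsets of $\mc{V}$ that satisfy additional information inequalities. Removing this restriction cannot decrease the rate. Maximizing over $\mc{V}$ and $P$ therefore gives \cite[Thm.~1]{BP} in full.

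We turn to the composite network. The source does not know which relays will decode, so it fixes a law $P_{QUX}$ in which $U=X^{(1)}_{\mc{N}}$ holds a DF input for every relay. A \emph{configuration} $c$ consists of a set $\mc{V}$ and of kernels $P_{X_j|Q}$, $P_{\hat Z_j|X_jZ_jQ}$ for $j\in\mc{V}$. The remaining relays send $X_k=X_k^{(1)}$. Let $R^*(c,\theta)$ be the value of \eqref{rate} on the channel $\theta$.

\begin{theorem}[SCS with partial channel knowledge \cite{BP}]\label{thm:2}
For a composite network with finite alphabets as in Section II, every $r>0$ and every $P_{QUX}$ with $U=X^{(1)}_{\mc{N}}$,
\begin{equation}
\bar\epsilon(r)\leq\esp_{\theta_r}\Big[\inf_c\,\prob\big(r>R^*(c,\theta)\,\big|\,\theta_r\big)\Big].
\label{scs}
\end{equation}
\end{theorem}

Choosing $\mc{V}$ as a function of $\theta_r$ amounts to choosing the decision regions $\mc{D}_{\mc{V}}$ of \cite{BP}. Hence \eqref{scs}, minimized over $P_{QUX}$, implies \cite[Thm.~2]{BP}.

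\section{Proof of Theorem \ref{thm:1}}
Fix $\mc{V}$ and a law \eqref{law}. We allow any $U$ that includes $X_{\mc{V}^c}$, since Section V needs this.

\subsection{One Formula for All Decoders}
Put $A=(U,X)$. The decoders are indexed by $k\in\mc{V}^c\cup\{0\}$, where $0$ is the destination and $Z_0=Y_1$. The side information of decoder $k$ is $U_k=U$ for $k\in\mc{V}^c$, while $U_0$ is constant. Define
\begin{align*}
J^{(k)}_{\mc{T}}(\mc{S})={}&I(AX_{\mc{S}};\hat Z_{\mc{S}^c}Z_k|U_kX_{\mc{S}^c}Q)\\
&-I(Z_{\mc{S}};\hat Z_{\mc{S}}|AX_{\mc{T}}\hat Z_{\mc{S}^c}Z_kQ).
\end{align*}
These are single-level versions of the expressions in \cite{WX}. We claim that
\begin{equation}
\max_{\mc{T}\subseteq\mc{V}}\min_{\mc{S}\subseteq\mc{T}}J^{(k)}_{\mc{T}}(\mc{S})\geq R^*\quad\text{for every decoder }k.
\label{compare}
\end{equation}
First, $J^{(0)}_{\mc{T}}(\mc{S})=R_{\mc{T}}(\mc{S})$, because $U$ is independent of all other variables given $(X,X_{\mc{V}^c},Q)$. For $k\in\mc{V}^c$, leave the conditioning on $(U,Q)$ implicit and let $\gamma=I(X;\hat Z_{\mc{S}}|X_{\mc{T}}\hat Z_{\mc{S}^c}Z_k)$. Then
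\begin{align*}
I(X;\hat Z_{\mc{T}}Z_k|X_{\mc{T}})&=\gamma+I(X;\hat Z_{\mc{S}^c}Z_k|X_{\mc{T}}),\\
I(Z_{\mc{S}};\hat Z_{\mc{S}}|X_{\mc{T}}\hat Z_{\mc{S}^c}Z_k)&=\gamma+I(Z_{\mc{S}};\hat Z_{\mc{S}}|XX_{\mc{T}}\hat Z_{\mc{S}^c}Z_k).
\end{align*}
The second line holds because $\hat Z_{\mc{S}}$ is generated from $(X_{\mc{S}},Z_{\mc{S}},Q)$ alone. Substitution gives
\[
J^{(k)}_{\mc{T}}(\mc{S})-R^{(k)}_{\mc{T}}(\mc{S})=I(X_{\mc{S}};\hat Z_{\mc{S}^c}|X_{\mc{S}^c}Z_k)\geq0,
\]
which proves \eqref{compare}.

\subsection{The Inner Code}
The CF relays use the following well-known sampling rule \cite{LEG,LA}.

\begin{lemma}[exponential race]\label{lem:race}
Let $\pi$ be a probability distribution on a finite set, and let the \emph{clocks} $E(s)$ be i.i.d. exponential variables of mean one. Let the \emph{winner} $s^*$ minimize $E(s)/\pi(s)$, with $E(s)/0=\infty$, and let $\tau$ be the minimum. Then $s^*\sim\pi$, the variable $\tau$ is exponential of mean one, and
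\begin{equation}
\prob\big(E(s)\leq t\,\big|\,s^*=s_0\big)\leq t\qquad(s\neq s_0,\ t\geq0).
\label{loser}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The label $s_0$ wins at time $\tau$ exactly when $E(s_0)=\tau\pi(s_0)$ and $E(s)>\tau\pi(s)$ for all $s\neq s_0$. So $(s^*,\tau)$ has density $\pi(s_0)e^{-\tau}$. Given $(s^*,\tau)$, a losing clock is, by memorylessness, $\tau\pi(s)$ plus an exponential of mean one. It is thus at most $t$ with probability at most $1-e^{-t}\leq t$.
\end{IEEEproof}

A \emph{frame} consists of $n$ blocks of $n$ channel uses. Underlined letters denote blocks and barred letters denote whole frames.

\vspace{1mm}\noindent\textit{Code generation:} All nodes share a variable $\Omega$ made of the following parts.
\begin{enumerate}[(i)]
\item Independent sequences $\ul Q_1,\dots,\ul Q_{n+1}$ with law $P_Q^n$.
\item First inputs $\ul X_{j,1}\sim P^n_{X_j|Q}(\cdot|\ul Q_1)$ for $j\in\mc{V}$, drawn independently given (i).
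\item For each $j\in\mc{V}$ and $b\leq n$, an independent array of clocks $E_{j,b}(\ul x,\ul{\hat z},\ul x')$ indexed by $\mc{X}_j^n\times\hat{\mc{Z}}_j^n\times\mc{X}_j^n$.
\end{enumerate}

\noindent\textit{Encoding part:} In block $b$, relay $j\in\mc{V}$ sends $\ul X_{j,b}$ and receives $\ul Z_{j,b}$. It then runs the race with clocks $E_{j,b}$ and weights
\begin{align}
\pi(\ul x,\ul{\hat z},\ul x')={}&\mathbf{1}\{\ul x=\ul X_{j,b}\}\,P^n_{\hat Z_j|X_jZ_jQ}(\ul{\hat z}|\ul x,\ul Z_{j,b},\ul Q_b)\nonumber\\
&\times P^n_{X_j|Q}(\ul x'|\ul Q_{b+1}).
\label{weights}
\end{align}
The winner $(\ul X_{j,b},\ul{\hat Z}_{j,b},\ul X_{j,b+1})$ defines its description and its next input.

\vspace{1mm}
Given $\Omega$, a frame is now a channel from $\bar A=(\ul A_1,\dots,\ul A_n)$, which specifies the inputs of the source and the DF relays, to the outputs $\bar Z_k$. Feed it with blocks $\ul A_b\sim P^n_{A|Q}(\cdot|\ul Q_b)$ that are independent given $\Omega$. Call the collection of all variables other than the clocks the \emph{transcript}. It has two properties.
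\begin{enumerate}[(F1)]
\item Every block has exactly the law $P^n$, and $(\ul Q_{n+1},\ul X_{\mc{V},n+1})$ has the corresponding marginal law. Indeed, by Lemma~\ref{lem:race} the transcript is distributed as if each relay drew $\ul{\hat Z}_{j,b}$ and $\ul X_{j,b+1}$ from the factors of \eqref{weights} with private coins.
\item Given the transcript, the arrays $E_{j,b}$ are independent, and each is conditioned only on its winner. Indeed, an array is independent of everything generated before its race, and affects the rest only through its winner. It therefore enters the joint law only through its own density and the indicator that the recorded triple wins.
\end{enumerate}

\subsection{The Information in a Frame}
\begin{lemma}\label{lem:frame}
For every decoder $k$ and every $\mc{T}\subseteq\mc{V}$,
\[
\liminf_{n\to\infty}\frac{1}{n^2}I(\bar A;\bar Z_k|\bar U_k\Omega)\geq\min_{\mc{S}\subseteq\mc{T}}J^{(k)}_{\mc{T}}(\mc{S}).
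\]
\end{lemma}
\begin{IEEEproof}
Write $K_j=(X_j,\hat Z_j)$, $G=(Q,U_k,Z_k)$ and
\begin{align*}
h_j&=H(X_j|Q)+H(\hat Z_j|X_jZ_jQ),\\
H_{\mc{S}}&=H(AK_{\mc{S}}|K_{\mc{S}^c}G).
\end{align*}
Expand the two mutual informations in $J^{(k)}_{\mc{T}}(\mc{S})$ into four entropies. The two negative ones add up to $-H_{\mc{S}}$. By \eqref{law}, the two positive ones are
\begin{align*}
H(AX_{\mc{S}}|U_kX_{\mc{S}^c}Q)&=H(A|U_kQ)+\textstyle\sum_{j\in\mc{S}}H(X_j|Q),\\
H(\hat Z_{\mc{S}}|Z_{\mc{S}}AX_{\mc{T}}\hat Z_{\mc{S}^c}G)&=\textstyle\sum_{j\in\mc{S}}H(\hat Z_j|X_jZ_jQ).
\end{align*}
Hence $\min_{\mc{S}}J^{(k)}_{\mc{T}}(\mc{S})=H(A|U_kQ)-\Delta$, where
\[
\Delta=\max_{\mc{S}\subseteq\mc{T}}\Big(H_{\mc{S}}-\sum_{j\in\mc{S}}h_j\Big)\geq H_\emptyset\geq0.
\]
Since $H(\bar A|\bar U_k\Omega)=n^2H(A|U_kQ)$, it suffices to show that $H(\bar A|\bar U_k\bar Z_k\Omega)\leq n^2\Delta+o(n^2)$.

Adjoin $\ul X_{\mc{T},n+1}$ and all the $\ul K_{\mc{T},b}$ to $\bar A$, and apply the chain rule from the last block to the first. Dropping conditioning,
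\begin{align}
H(\bar A|\bar U_k\bar Z_k\Omega)\leq{}&H(\ul X_{\mc{T},n+1})\nonumber\\
&+\sum_{b=1}^nH(\ul A_b\ul K_{\mc{T},b}|\ul X_{\mc{T},b+1}\ul G_b\Omega).
\label{chain}
\end{align}
The first term is at most linear in $n$. To bound the $b$-th summand, fix $\delta>0$ and let $\mc{L}$ be the list of all tuples $(\ul a,\ul\kappa_{\mc{T}})$ such that
\begin{align}
P^n(\ul a,\ul\kappa_{\mc{S}}|\ul\kappa_{\mc{S}^c},\ul G_b)&\geq2^{-n(H_{\mc{S}}+\delta)}&&\forall\,\mc{S}\subseteq\mc{T},\label{L1}\\
E_{j,b}(\ul\kappa_j,\ul X_{j,b+1})&\leq2^{-n(h_j-\delta)}&&\forall\,j\in\mc{T}.\label{L2}
\end{align}
A probability conditioned on a null event is read as zero. The list is a function of $(\ul X_{\mc{T},b+1},\ul G_b,\Omega)$.

\emph{The true tuple is listed.} By (F1) and the weak law of large numbers, $(\ul A_b,\ul K_{\mc{T},b})$ satisfies \eqref{L1} with probability tending to one. Its clock in \eqref{L2} is the winning one, so it equals $\tau\pi^*$, where $\pi^*$ is the weight of the winner. By the same law, $-n^{-1}\log\pi^*\to h_j$ in probability, while $\tau$ is exponential of mean one. So the true tuple is missed with probability at most some $\epsilon_n\to0$, uniformly in $b$.

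\emph{The list is short.} Condition on the transcript and sort the tuples by the set $\mc{S}=\{j\in\mc{T}:\ul\kappa_j\neq\ul K_{j,b}\}$. Within one class $\ul\kappa_{\mc{S}^c}$ is fixed, so at most $2^{n(H_{\mc{S}}+\delta)}$ tuples satisfy \eqref{L1}. For each of them and each $j\in\mc{S}$, the triple $(\ul\kappa_j,\ul X_{j,b+1})$ lost the race of relay $j$. By (F2) and \eqref{loser}, the tuple satisfies \eqref{L2} with probability at most $\prod_{j\in\mc{S}}2^{-n(h_j-\delta)}$. Summing over the classes,
\[
\esp|\mc{L}|\leq2^N\,2^{n(\Delta+(N+1)\delta)}.
\]

Now argue as in Fano's inequality. One bit tells whether the true tuple is listed. If so, it takes one of $|\mc{L}|$ values, and otherwise one of $C^n$, where $C$ is the alphabet size of $(A,K_{\mc{T}})$. By Jensen's inequality and $\Delta\geq0$, each summand in \eqref{chain} is at most
\[
1+\epsilon_nn\log C+\log(1+\esp|\mc{L}|)\leq n\big(\Delta+(N+1)\delta\big)+o(n),
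\]
uniformly in $b$. Sum over $b$, and let $n\to\infty$ and then $\delta\to0$.
\end{IEEEproof}

\subsection{The Outer Code}
What remains is ordinary DF with backward decoding \cite{CEG,KGG}, with frames as letters. We may assume $R^*>0$. Let $0<r'<R^*$. By \eqref{compare} and Lemma~\ref{lem:frame}, for all large $n$,
\begin{equation}
n(n+1)r'<I(\bar A;\bar Z_k|\bar U_k\Omega)\quad\text{for every decoder }k.
\label{gap}
\end{equation}
Fix such an $n$. Use $n+1$ rounds of $m$ frames, each frame with its own independent copy of $\Omega$. The message is $(w_1,\dots,w_n)\in[1:M]^n$ with $M=\lceil2^{mn(n+1)r'}\rceil$, and $w_0=w_{n+1}=1$. The length is $mn^2(n+1)$, so the rate is at least $r'$.

\vspace{1mm}\noindent\textit{Code generation:} For each round $t$, given its time-sharing symbols, draw $M$ independent words $\mathbf{u}_t(v)$ symbol by symbol from $P_{U|Q}$. For each $v$, draw $M$ conditionally independent words $\mathbf{x}_t(v,w)$ from $P_{X|UQ}$.

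\vspace{1mm}\noindent\textit{Encoding part:} In round $t$ the source sends $\mathbf{x}_t(w_{t-1},w_t)$. Relay $k\in\mc{V}^c$ sends the $X_k$-component of $\mathbf{u}_t(w_{t-1})$, using its own estimate of $w_{t-1}$. The CF relays run the inner code in each frame.

\vspace{1mm}\noindent\textit{Decoding part:}
\begin{enumerate}[(i)]
\item For $t=1,\dots,n$, relay $k\in\mc{V}^c$ knows $w_{t-1}$ and decodes $w_t$ from round $t$.
\item For $t=n+1,\dots,2$, the destination knows $w_t$ and decodes $w_{t-1}$ from round $t$.
\end{enumerate}
In both cases there are $M$ candidate inputs $(\bar a_1,\dots,\bar a_m)$. Decoder $k$ uses the threshold test of \cite{Sh} and declares the unique candidate with
\begin{equation}
\prod_{i=1}^m\frac{P(\bar z_{k,i}|\bar a_i,\omega_i)}{P(\bar z_{k,i}|\bar u_{k,i},\omega_i)}>mM,
\label{test}
\end{equation}
or the index $1$ if there is no unique one.

Compare this system with one in which a genie replaces every estimate by the true index once it has been made. The two agree up to the first wrong decision, so it suffices to analyze the second. There the $m$ frames of a round are i.i.d. with the law used in Lemma~\ref{lem:frame}. By \eqref{gap} and the weak law of large numbers, the true candidate passes \eqref{test} with probability tending to one as $m\to\infty$. Given the copies of $\Omega$ and $\bar U_k$, a wrong candidate has the same law as the true one and is independent of the outputs. Its product in \eqref{test} thus has mean one, and by Markov's inequality some wrong candidate passes with probability at most $1/m$.

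There are at most $n(N+1)$ decisions, so the error probability, averaged over the codebooks and the copies of $\Omega$, tends to zero as $m\to\infty$. Fixing a realization that is no worse than average gives a deterministic code. The remark closing Section II then gives the rate $R^*$ itself. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:2}}
Let $\epsilon$ be the right side of \eqref{scs}, and fix $0<r'<r$ and $\eta>0$. We first choose the configuration measurably. Take the description alphabets to be finite sets of integers, so that there are countably many configurations with rational kernels. For fixed $\mc{V}$ and alphabets, $R^*(c,\theta)$ is continuous in the kernels. Hence, if rational configurations $c_i$ tend to $c$, Fatou's lemma gives
\[
\limsup_i\prob\big(R^*(c_i,\theta)\leq r'\big|\theta_r\big)\leq\prob\big(R^*(c,\theta)<r\big|\theta_r\big).
\]
Let $c(\theta_r)$ be the first rational configuration, in a fixed enumeration, for which $\prob(R^*(c,\theta)\leq r'|\theta_r)$ is within $\eta$ of its infimum over rational $c$. This choice is measurable, and
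\[
\prob\big(R^*(c(\theta_r),\theta)\leq r'\big)\leq\epsilon+\eta.
\]

Now use the code of Section IV with $U=X^{(1)}_{\mc{N}}$ and configuration $c(\theta_r)$. Its randomness can be drawn without knowing $\theta$. The time-sharing symbols and the outer codebooks depend only on $P_{QUX}$. Every relay is given clocks for all integer words $\ul{\hat z}$, and a uniform variable from which to sample its first input in each frame. The race \eqref{weights} and the test \eqref{test} at a relay then require only $\theta_r$, because the law of $Z_{\mc{N}}$ given the inputs depends on nothing else. The test at the destination requires $\theta$.

Let $e_{n,m}(\theta)$ be the error probability on the channel $\theta$, averaged over this randomness. If $R^*(c(\theta_r),\theta)>r'$, Section IV shows that $\lim_m e_{n,m}(\theta)=0$ for all large $n$. Two applications of Fatou's lemma give
\[
\limsup_{n\to\infty}\,\limsup_{m\to\infty}\,\esp_\theta\big[e_{n,m}(\theta)\big]\leq\epsilon+\eta.
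\]
So for some $n$ and all large $m$ the mean error is at most $\epsilon+2\eta$. By Fubini's theorem, one realization of the randomness, the same for all $\theta$, does at least as well. The remark closing Section II yields $\bar\epsilon(r)\leq\epsilon$. \hfill$\blacksquare$

\end{document}
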